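# The Capacity Region of Symmetric Private Information Retrieval under Arbitrary Collusion, Eavesdropping and Response Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one-round symmetric private information retrieval (SPIR) of one of $K\ge2$ messages from replicated servers. Three arbitrary patterns specify which servers may collude, which may be tapped, and which must suffice for decoding. We characterize the closure of the achievable download and common randomness rates by an explicit linear section of the almost entropic cone. The region does not depend on $K$, and it depends on the collusion and eavesdropping patterns only through their union. It is unchanged when vanishing error and leakage rates are allowed.

The proof has two new steps. First, every perfect secret sharing scheme with uniform randomness, linear or not, gives an SPIR scheme with the same answer and randomness alphabets. Second, secret sharing with vanishing error and leakage rates can be made perfect at a vanishing loss in rate. Hence perfect and almost-perfect secret sharing have the same optimal information ratio for every access structure. We also show that the PIR capacity is within $O(1/K)$ of the SPIR capacity, that linear schemes can be strictly suboptimal, and that no algorithm decides whether the SPIR capacity equals a given rational number.

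## I. Introduction

A user of a replicated database may wish to hide which record it reads, while the owner wishes to release that record and nothing else. Some servers share an operator, some share a link that can be tapped, and some tend to fail together. We ask how these three kinds of dependence jointly determine the cost of retrieval.

Private information retrieval (PIR) was introduced in [1]. Its symmetric version, which also protects the undesired messages, was introduced in [2]. With $N$ non-colluding servers, the SPIR capacity is $1-1/N$ [3]. If any $T$ servers may collude and any $E$ may be tapped, it is $1-\max(T,E)/N$ [4].

Building on the treatment of arbitrary collusion in [5], Cheng, Liu and Kang [6] allowed an arbitrary collusion pattern $\mathcal P_c$ and an arbitrary eavesdropping pattern $\mathcal P_e$. They proved that the capacity is

$$1-\frac1{F^*}\qquad\text{if}\quad \rho\ge\frac1{F^*-1},\tag{1}$$

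and zero otherwise. Here $\rho$ is the rate of common randomness, and $F^*$ is the fractional covering number of the servers by the sets of $\mathcal P_c\cup\mathcal P_e$. They concluded that collusion and eavesdropping are interchangeable in SPIR. They also observed that, under a collusion pattern, the PIR capacity tends to the SPIR capacity as $K$ grows.

These conclusions come from matching an MDS construction with a converse, and they assume that every server answers correctly. Suppose instead that the user must decode from each set of an arbitrary response pattern. The closest work on this setting is by Song and Hayashi [7]. They showed that every SPIR scheme gives a secret sharing scheme of the same rate, and that every *linear* secret sharing scheme gives an SPIR scheme. This does not determine the capacity, because it leaves out nonlinear schemes.

There is a second obstacle. Entropy converses cannot distinguish exact privacy from leakage that is small relative to the message length, whereas SPIR requires exact privacy and zero error. Whether this distinction changes the optimal rate of secret sharing is a question studied by Kaced [8], Csirmaz [9], and Jafari and Khazaei [10]. The last paper shows that it makes no difference for linear schemes, and that several relaxed notions agree with each other for general schemes. To our knowledge, the comparison with perfect schemes in general has remained open.

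In this paper we remove both obstacles and obtain the capacity region for arbitrary patterns. To pass from secret sharing to SPIR, the user sends randomly reordered tables of shares. To remove leakage, we share many secrets in parallel and sacrifice one randomly placed block. The distribution of that block is biased so that it exactly cancels the leakage of the others. The constructions use very long messages and queries, and we make no claim about their efficiency.

## II. System Model

Write $[N]=\{1,\dots,N\}$. Each of $N$ servers stores $K\ge2$ independent messages $W=(W_1,\dots,W_K)$, each uniform on $\mathbb F_q^L$. The servers share a random variable $S$ that is independent of $W$. All alphabets are finite, and logarithms have base $q$.

To retrieve $W_\theta$, the user draws queries $Q^{[\theta]}=(Q_1^{[\theta]},\dots,Q_N^{[\theta]})$ independently of $(W,S)$. The answer $A_n^{[\theta]}$ of Server $n$ is a fixed function of $(Q_n^{[\theta]},W,S)$. A set used as a subscript selects components, and $W_{\bar\theta}$ denotes all messages other than $W_\theta$.

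The response, collusion and eavesdropping patterns $\mathcal P_r,\mathcal P_c,\mathcal P_e$ are families of subsets of $[N]$. Put $M_r=|\mathcal P_r|\ge1$ and $M_c=|\mathcal P_c|$. As in [6], every server belongs to some colluding set. An SPIR scheme satisfies four conditions.

1) *Correctness:*
$$H(W_\theta\mid A_R^{[\theta]},Q^{[\theta]})=0,\qquad R\in\mathcal P_r.\tag{2}$$

2) *Database privacy against the user:*
$$I(W_{\bar\theta};A^{[\theta]},Q^{[\theta]})=0.\tag{3}$$

3) *User privacy:*
$$Q_T^{[\theta]}\sim Q_T^{[1]},\qquad T\in\mathcal P_c.\tag{4}$$
Equivalently, the law of $(Q_T^{[\theta]},A_T^{[\theta]},W,S)$ does not depend on $\theta$.

4) *Database privacy against the eavesdropper:*
$$I(W;A_E^{[\theta]},Q_E^{[\theta]})=0,\qquad E\in\mathcal P_e.\tag{5}$$

The model of [6] is the case $\mathcal P_r=\{[N]\}$. A PIR scheme is defined by dropping (3).

A set is *forbidden* if it is contained in a member of $\mathcal P_c\cup\mathcal P_e$. **We assume throughout that no response set is forbidden.** Otherwise the argument of Section IV-B shows that no SPIR scheme exists.

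A vector $(d_1,\dots,d_N,\rho)$ is *achievable* if some SPIR scheme has $H(A_n^{[\theta]})\le d_nL$ for all $n$ and $H(S)\le\rho L$. The *capacity region* $\mathcal R$ is the closure of the set of achievable vectors. The *capacity* $C$ is the supremum of the rate $L/\sum_nH(A_n^{[\theta]})$, with $\rho$ unrestricted. This rate charges for all $N$ answers. Other ways of charging can be read from $\mathcal R$.

In a *$\delta$-scheme*, the left sides of (2), (3) and (5) are at most $\delta L$, and the two laws in (4) are within total variation distance $\delta$. Let $\mathcal R_{\rm weak}$ consist of the vectors for which, for every $\delta>0$, some $\delta$-scheme has $H(A_n^{[\theta]})\le(d_n+\delta)L$ and $H(S)\le(\rho+\delta)L$.

The entropy function of random variables $V_0,\dots,V_N$ is $h(B)=H(V_B)$, for $B\subseteq\{0\}\cup[N]$. The closure $\overline\Gamma^*_{N+1}$ of the set of entropy functions is a convex cone [11], whose members are called *almost entropic*. By convexity it contains every conditional entropy function $B\mapsto H(V_B\mid Z)$. We write $h(B\mid B')=h(B\cup B')-h(B')$ and omit braces around singletons.

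## III. Main Results

Let $\mathcal H$ be the set of $h\in\overline\Gamma^*_{N+1}$ such that

$$h(0)=1,\qquad h(0\mid R)=0\ \ (R\in\mathcal P_r),\qquad h(0\mid F)=1\ \ (F\in\mathcal P_c\cup\mathcal P_e).\tag{6}$$

**Theorem 1.** *For every $K\ge2$, every field size $q$, and all patterns as in Section II,*

$$\mathcal R=\mathcal R_{\rm weak}=\bigcup_{h\in\mathcal H}\Big\{(d_1,\dots,d_N,\rho):\ d_n\ge h(n)\ \text{for all }n,\ \ \rho\ge h([N]\mid0)\Big\}.\tag{7}$$

*In particular,*

$$\frac1C=\min_{h\in\mathcal H}\ \sum_{n=1}^Nh(n).\tag{8}$$

The proof is in Section IV. We first record two consequences.

An access structure divides the subsets of $[N]$ into qualified and unqualified sets. A perfect secret sharing scheme lets the former recover the secret and gives the latter no information. Its information ratio is the largest share entropy divided by the entropy of the secret. For almost-perfect sharing, one takes sequences of schemes in which the uncertainty of qualified sets and the information of unqualified sets are vanishing fractions of the secret entropy.

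**Corollary 1.** *For every access structure, perfect and almost-perfect secret sharing have the same infimum of information ratios.*

Call an SPIR scheme *linear* if $S$ is a uniform vector over $\mathbb F_q$ and, for each value of the queries, the answers are linear in $(W,S)$.

**Corollary 2.** *Fix $K\ge2$ and let $\mathcal P_e=\emptyset$.*

1. *There are patterns for which the supremum of the rates of linear schemes, over all finite fields and message lengths, is strictly less than $C$.*
2. *No algorithm decides, given $N$, $\mathcal P_r$ and $\mathcal P_c$, whether $C=1/N$.*

**Remark 1.** Neither $K$ nor the queries appear in (6), and only the union of $\mathcal P_c$ and $\mathcal P_e$ does. The interchangeability found in [6] therefore holds for every response pattern and for the whole tradeoff between download and common randomness. By Corollary 2, the program (8) cannot be replaced by a finite rational linear program computable from the patterns.

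**Remark 2.** Theorem 1 agrees with (1) when $\mathcal P_r=\{[N]\}$. In that case (6) gives $h(F)\le h([N])-1$ for each forbidden $F$. Fractional subadditivity gives $h([N])\le F^*\big(h([N])-1\big)$. Hence $\sum_nd_n\ge F^*/(F^*-1)$ and $\rho\ge1/(F^*-1)$. The MDS construction of [6] attains both bounds.

**Remark 3.** An arbitrary Byzantine pattern $\mathcal P_b$ is also covered. Suppose the answers of any one set $B\in\mathcal P_b$ may be altered arbitrarily, decoding must have zero error, and (3) and (5) refer to the unaltered answers. Decoding from $R$ is possible exactly when, for each query, two answer vectors with different desired messages never agree on a set $R\setminus(B\cup B')$ with $B,B'\in\mathcal P_b$. It suffices to take these sets as the response pattern.

**Remark 4.** Csirmaz [9] found an access structure whose optimal almost-perfect information ratio differs from that of its dual. By Corollary 1, the same structure separates the two ratios for perfect schemes.

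## IV. Proofs

### A. Achievability

Consider a map between finite sets

$$\varphi:\mathcal M\times\mathcal S\to\mathcal X_1\times\dots\times\mathcal X_N .$$

Its arguments are a secret and a uniform seed, and its components are the shares. We call $\varphi$ a *sharing* if $\varphi_R(m,s)$ determines $m$ for every $R\in\mathcal P_r$. For $F\subseteq[N]$, define the counts

$$\nu_m^F(y)=\big|\{s\in\mathcal S:\varphi_F(m,s)=y\}\big|.$$

The map *hides* $F$ if $\nu_m^F$ does not depend on $m$. A sharing is *perfect* if it hides every forbidden set.

**Theorem 2.** *Suppose there is a perfect sharing with $|\mathcal M|\ge q^L$. Then for every $K$ there is an SPIR scheme with message length $L$, in which Server $n$ answers with an element of $\mathcal X_n$ and $S$ is uniform on $\mathcal S$.*

*Proof.* Discard secrets and identify $\mathcal M$ with $\mathbb F_q^L$. For every possible database $w\in\mathcal M^K$, the user draws an independent uniform permutation $\pi_w$ of $\mathcal S$. The query to Server $n$ is the table

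$$Q_n^{[\theta]}(w,s)=\varphi_n\big(w_\theta,\pi_w(s)\big),\qquad w\in\mathcal M^K,\ s\in\mathcal S.$$

The server returns the entry at $(W,S)$.

Condition on all the permutations and on $W=w$. The answer vector is then $\varphi(w_\theta,S')$, where $S'=\pi_w(S)$ is uniform. Every response set determines $w_\theta$, which gives (2). The conditional law of the answers depends only on $w_\theta$, which gives (3). Its marginal on an eavesdropping set is a fixed distribution, which gives (5).

A colluding set $T$ sees, for each $w$, the row

$$\big(\varphi_T(w_\theta,\pi_w(s))\big)_{s\in\mathcal S}.$$

This row is uniform among the sequences in which each value $y$ occurs exactly $\nu^T_{w_\theta}(y)$ times. Since $T$ is hidden, that set of sequences does not depend on $w_\theta$. The rows are independent, so their joint law does not depend on $\theta$. This gives (4). ∎

**Remark 5.** Permuted function tables are a familiar tool in secure computation; see, for example, [12]. The tables here are large, but one query can be reused on any number of message blocks, with a fresh $S$ for each block. The upload per message symbol then tends to zero.

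It remains to construct perfect sharings. Put $c=NM_r$. For $h\in\overline\Gamma^*_{N+1}$, define its leakage and its decoding defect by

$$\alpha=\max_{F\ \rm forbidden}\big(h(0)-h(0\mid F)\big),\qquad \beta=\sum_{R\in\mathcal P_r}h(0\mid R).$$

**Theorem 3.** *Let $h\in\overline\Gamma^*_{N+1}$ satisfy $h(0)>\alpha$, and let $\gamma>0$. There are perfect sharings with arbitrarily large $|\mathcal M|$ such that*

$$\frac{\log|\mathcal X_n|}{\log|\mathcal M|}\le\frac{h(n)+c\beta}{h(0)-\alpha}+\gamma\quad(n\in[N]),\qquad
\frac{\log|\mathcal S|}{\log|\mathcal M|}\le\frac{h([N]\mid0)+\alpha+c\beta}{h(0)-\alpha}+\gamma.\tag{9}$$

*Proof.* The full proof, with an example, is in the Appendix. Random binning first makes the counts of different secrets agree within a factor $1+\varepsilon$ at every point. The forbidden sets are then made exactly private one at a time, in order of size. Each step sacrifices one block out of $t$ and preserves the exact privacy obtained earlier. ∎

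### B. Converse

The converse uses the standard SPIR arguments of [3], [4], [7].

**Theorem 4.** *Given a $\delta$-scheme, let $V_0=W_1$, $V_n=A_n^{[1]}$, and $h(B)=H(V_B\mid Q^{[1]})/L$. Then $h\in\overline\Gamma^*_{N+1}$ and $h(0)=1$. For all $R\in\mathcal P_r$, $F\in\mathcal P_c\cup\mathcal P_e$ and $n\in[N]$,*

$$h(0\mid R)\le\delta,\quad h(0\mid F)\ge1-2\delta,\quad h(n)\le\frac{H(A_n^{[1]})}L,\quad h([N]\mid0)\le\frac{H(S)}L+2\delta.$$

*Proof.* The function $h$ is a scaled conditional entropy function, and $h(0)=1$ because the queries are independent of $W$. The first and third inequalities are immediate.

For any set $B$ of servers, the law of $(W,A_B^{[\theta]})$ given the queries depends only on the value of $Q_B^{[\theta]}$, and not on $\theta$. For $E\in\mathcal P_e$, it follows that

$$I(W_1;A_E^{[1]}\mid Q^{[1]})=I(W_1;A_E^{[1]}\mid Q_E^{[1]})\le\delta L.$$

For $T\in\mathcal P_c$, the quantity $I(W_1;A_T^{[\theta]}\mid Q^{[\theta]})$ is the expectation of a fixed function of $Q_T^{[\theta]}$ with values in $[0,L]$. User privacy, followed by database privacy for $\theta=2$, gives

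$$I(W_1;A_T^{[1]}\mid Q^{[1]})\le I(W_1;A_T^{[2]}\mid Q^{[2]})+\delta L\le2\delta L.$$

This proves the second inequality. Finally, omitting the superscript $[1]$,

$$I(W_{\bar1};A\mid W_1,Q)\le I(W_{\bar1};A\mid Q)+H(W_1\mid A,Q)\le2\delta L.\tag{10}$$

Therefore $H(A\mid W_1,Q)\le H(A\mid W,Q)+2\delta L\le H(S)+2\delta L$. ∎

**Remark 6.** Let $\delta=0$ and let $S$ be uniform. Fix a query for $\theta=1$ that has positive probability, and fix $W_{\bar1}$. By (10) and Theorem 4, the answers form a perfect sharing of $W_1$. Theorem 2 is thus an equivalence. With uniform common randomness, collusion and eavesdropping are interchangeable even for prescribed message, answer and randomness alphabets.

### C. Capacity

*Proof of Theorem 1.* Every $h\in\mathcal H$ has $\alpha=\beta=0$. Apply Theorem 3, and then Theorem 2 with $L=\lfloor\log|\mathcal M|\rfloor$. Letting $|\mathcal M|\to\infty$ and $\gamma\to0$ shows that the right side of (7) is contained in $\mathcal R$. By definition, $\mathcal R\subseteq\mathcal R_{\rm weak}$.

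Given a point of $\mathcal R_{\rm weak}$, apply Theorem 4 to a sequence of $\delta$-schemes with $\delta\to0$. The resulting functions are bounded, by subadditivity. Any limit point belongs to $\mathcal H$ and places the given point in the right side of (7). The same compactness shows that the minimum in (8) is attained. ∎

*Proof of Corollary 1.* Theorem 3 uses only that the forbidden sets are closed under taking subsets and include no response set. Take the qualified sets as response sets and the unqualified sets as forbidden sets. Consider an almost-perfect sequence of schemes whose ratios tend to $\sigma<\infty$. Their entropy functions, divided by the secret entropy, have a limit point $h$ with $h(0)=1$, $\alpha=\beta=0$ and $\max_nh(n)=\sigma$. Theorem 3 gives perfect schemes of ratio at most $\sigma+\gamma$ for every $\gamma>0$. The other inequality is trivial. ∎

### D. The PIR problem with arbitrary patterns

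Let $C_{\rm PIR}(K)$ be the capacity when (3) is dropped. For $\mathcal P_r=\{[N]\}$, finding it is posed as an open problem in [6]. We do not find it exactly for finite $K$, but we determine its limit for every response pattern.

**Theorem 5.** *For all patterns as in Section II and all $K\ge2$,*

$$C\le C_{\rm PIR}(K)\le C+\frac{M_c}K.$$

*Proof.* The first inequality holds because an SPIR scheme is a PIR scheme. For the second, take a PIR scheme with total download $D=\sum_nH(A_n^{[\theta]})$. By (4), neither $D$ nor

$$\ell_{T,k}=I(W_k;A_T^{[\theta]}\mid W_1,\dots,W_{k-1},Q^{[\theta]}),\qquad T\in\mathcal P_c,$$

depends on $\theta$. The chain rule gives $\sum_k\ell_{T,k}\le D$ for each $T$. Hence some $k$ satisfies $\sum_T\ell_{T,k}\le M_cD/K$.

Let $h$ be the entropy function of $(W_k,A_1^{[k]},\dots,A_N^{[k]})$ conditioned on $(W_1,\dots,W_{k-1},Q^{[k]})$. Then $h(0)=L$, $\sum_nh(n)\le D$ and $\beta=0$. Eavesdropping sets have no leakage by (5), so $\alpha\le M_cD/K$.

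If $\alpha\ge L$, then $L/D\le M_c/K$. Otherwise Theorems 3 and 2 give

$$C\ge\frac{L-\alpha}D\ge\frac LD-\frac{M_c}K.\qquad∎$$

### E. Patterns defined by matroids

We use four known results. A matroid is called almost entropic if its rank function is.

- **(a)** Let $g$ be the rank function of a connected matroid on $\{0\}\cup[N]$. Suppose a polymatroid $h$ equals $1$ on all singletons and satisfies $h(0\mid B)=g(0\mid B)$ for all $B\subseteq[N]$. Then $h=g$. This is the Brickell–Davenport theorem [13] in its polymatroid form; see [9].
- **(b)** Ingleton's inequality, a homogeneous linear inequality on four sets of variables, holds for ranks of subspaces and fails for some entropy functions [14].
- **(c)** The free expansion of an integer-valued almost entropic polymatroid is an almost entropic matroid [15]. The polymatroid is recovered by grouping elements of this matroid.
- **(d)** No algorithm decides whether a finite matroid is almost entropic [16].

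*Proof of Corollary 2.* Take a simple connected matroid on $\{0\}\cup[N]$, with $N\ge2$ and rank function $g$. Let $\mathcal P_r$ consist of the minimal subsets of $[N]$ that span $0$, and let $\mathcal P_c$ consist of the maximal subsets that do not. Since the matroid is simple, every server lies in a colluding set.

By connectedness, every $n$ belongs to some $R\in\mathcal P_r$. The set $R\setminus\{n\}$ is forbidden, so every $h\in\mathcal H$ satisfies

$$h(n)\ge h(0\mid R\setminus\{n\})-h(0\mid R)=1.$$

By (a), the only possible member of $\mathcal H$ with $\sum_nh(n)\le N$ is $g$. Theorem 1 now gives

$$C=1/N\quad\Longleftrightarrow\quad g\text{ is almost entropic}.\tag{11}$$

A matroid is almost entropic exactly when all connected components of its simplification are, and one-element components always are. Thus (11) and (d) prove the second assertion.

For the first assertion, note that $\overline\Gamma^*_4$ has nonempty interior. Indeed, it contains the fifteen linearly independent functions $B\mapsto\mathbf 1[B\cap I\ne\emptyset]$, $I\neq\emptyset$. By (b) and convexity, it contains an integer point that violates Ingleton's inequality. By (c), some almost entropic matroid violates the inequality as well. The inequality is additive over direct sums, so we may take this matroid to be simple and connected. Its patterns have $C=1/N$.

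For a linear scheme, the function in Theorem 4 is a nonnegative combination of subspace rank functions, so it satisfies Ingleton's inequality. If linear rates approached $1/N$, these functions would have a limit point in $\mathcal H$ with $\sum_nh(n)\le N$. That limit would be $g$, a contradiction. ∎

## V. Conclusions

The capacity region of one-round SPIR from replicated servers is the region of secret sharing for the joint collusion and eavesdropping pattern. Both are described by the constraints (6) on the almost entropic cone. Exact privacy and zero error cost nothing in rate, and the cost of database privacy against the user vanishes as the number of messages grows. When all servers respond, the description reduces to the linear program of [6]. For general response patterns, nonlinear schemes can be necessary, and equality of the capacity with a given rational number is undecidable.

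## Appendix: Proof of Theorem 3

Call a map $\varphi$ *$\varepsilon$-balanced* if

$$\nu_m^F(y)\le(1+\varepsilon)\,\nu_{m'}^F(y)$$

for all forbidden $F$, all secrets $m,m'$, and all $y$.

### A. An illustrative example

Suppose there are $40$ seeds and a certain server receives one bit. Let its counts be $(20,20)$ for secret $0$ and $(21,19)$ for secret $1$, so the bit leaks a little.

Share the pair of secrets $(1,1)$ in two blocks. Pick one block at random and replace it by a filler. The filler normally has counts $(20,20)$, and in certain marked cases it has counts $(16,24)$.

To define the marks, enlarge the seed of the retained block by a factor of four. There are now $84$ enlarged seeds for which the retained bit is $0$, and $76$ for which it is $1$. Mark $20$ of each kind. The server's two bits then have the following counts.

| Bits | Block 1 replaced | Block 2 replaced | Total |
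|---|---|---|---|
| 00 | $64\cdot20+20\cdot16$ | $64\cdot20+20\cdot16$ | 3200 |
| 01 | $56\cdot20+20\cdot16$ | $64\cdot20+20\cdot24$ | 3200 |
| 10 | $64\cdot20+20\cdot24$ | $56\cdot20+20\cdot16$ | 3200 |
| 11 | $56\cdot20+20\cdot24$ | $56\cdot20+20\cdot24$ | 3200 |

The bias cancels exactly. Lemma 3 achieves this with one filler among $t$ blocks. The position of the filler and the secret it displaced are sent separately, by the following device.

### B. Appending a short tag

**Lemma 1.** *Let $\varphi$ be a map as in Section IV-A. Suppose a tag $z(m,s)\in\mathbb Z_\tau$ is such that $(\varphi_R(m,s),z(m,s))$ determines $m$ for each $R\in\mathcal P_r$. Then $\varphi$ can be extended to a sharing while increasing each $\log|\mathcal X_n|$ and $\log|\mathcal S|$ by at most $c\log\tau$. The extension preserves $\varepsilon$-balance and hides every forbidden set that $\varphi$ hides.*

*Proof.* For each $R\in\mathcal P_r$, use fresh randomness to split $z$ into $|R|$ uniform summands, one for each member of $R$. This is the usual additive scheme for a general access structure [17]. Every response set recovers $z$.

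A forbidden set contains no response set, so the summands it sees are jointly uniform whatever $z$ is. Its counts are therefore multiplied by a constant. Each server receives at most $M_r$ new symbols, and at most $NM_r$ random symbols are used. ∎

### C. From an entropy function to a balanced sharing

This step combines type classes, as in [18], with wiretap binning [19]. Wiretap coding was applied to secret sharing in [10].

**Lemma 2.** *Let $h$ and $\gamma$ be as in Theorem 3, and let $0<\varepsilon\le1$. There are $\varepsilon$-balanced sharings with arbitrarily large $|\mathcal M|$ that satisfy (9).*

*Proof.* The right sides of (9) are continuous in $h$. We may therefore assume that $h$ is the entropy function of a distribution with rational probabilities.

Let $r$ be a large multiple of their common denominator. For $B\subseteq\{0\}\cup[N]$, let $\mathcal C_B$ be the set of length-$r$ sequences whose type is the marginal distribution on $B$. Then $\log|\mathcal C_B|=rh(B)+o(r)$. Permutations of the $r$ positions act transitively on each of these sets. Hence every projection $\mathcal C_B\to\mathcal C_{B'}$, for $B'\subseteq B$, has fibers of equal size.

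Put $\mathcal X_n=\mathcal C_n$. For a forbidden $F$ and $y\in\mathcal C_F$, let

$$\mathcal U_{F,y}=\{u\in\mathcal C_0:(u,y)\in\mathcal C_{\{0\}\cup F}\}.$$

The smallest density of any of these sets in $\mathcal C_0$ is $p=q^{-r\alpha+o(r)}$. Let $b=\lceil r^2/p\rceil$. Choose uniformly at random $|\mathcal M|=\lfloor|\mathcal C_0|/b\rf\rfloor$ disjoint bins $\mathcal B_m\subseteq\mathcal C_0$, each of size $b$.

Each $|\mathcal B_m\cap\mathcal U_{F,y}|$ is hypergeometric. Its mean does not depend on $m$ and is at least $r^2$. By the Chernoff bound for this distribution [20, Ch. 2], its relative deviation from the mean exceeds $\varepsilon/3$ with probability at most $2\exp(-\varepsilon^2r^2/27)$. There are only $q^{O(r)}$ triples $(m,F,y)$. For large $r$, we can therefore fix bins for which no such deviation occurs.

To share $m$, choose $u$ uniformly from $\mathcal B_m$. Complete it uniformly to $(u,x_1,\dots,x_N)\in\mathcal C_{\{0\}\cup[N]}$, and output $(x_1,\dots,x_N)$. Since fibers have equal size, this uses a uniform seed from a set that does not depend on $m$. Moreover, $\nu_m^F(y)$ is a constant multiple of $|\mathcal B_m\cap\mathcal U_{F,y}|$ for $y\in\mathcal C_F$, and is zero for other $y$. As $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$, the map is $\varepsilon$-balanced. Its sizes satisfy

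$$\log|\mathcal M|=r\big(h(0)-\alpha\big)+o(r),\qquad \log|\mathcal X_n|=rh(n)+o(r),$$

$$\log|\mathcal S|=r\big(h([N]\mid0)+\alpha\big)+o(r).$$

The shares of a response set $R$ confine $u$ to a list of size $q^{rh(0\mid R)+o(r)}$. Let the tag record the position of $u$ in each of these lists, so that $\log\tau=r\beta+o(r)$. With the tag, each response set determines $u$, and hence $m$. Apply Lemma 1 and let $r\to\infty$. ∎

### D. Making one more set exactly private

**Lemma 3.** *Let $t\ge2$ be an integer and let $\varepsilon\le1/(8t)$. Let $F$ be a nonempty forbidden set, and let $\varphi$ be an $\varepsilon$-balanced sharing that hides every proper subset of $F$. Then there is a sharing $\varphi'$, with secret set $\mathcal M^t$, such that:*

1. *$\varphi'$ hides $F$;*
2. *$\varphi'$ hides every forbidden set $G\not\supseteq F$ that $\varphi$ hides;*
3. *$\varphi'$ is $8t\varepsilon$-balanced;*
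4. *its alphabets satisfy*
$$\log|\mathcal X_n'|\le t\log|\mathcal X_n|+c\log(t|\mathcal M|),$$
$$\log|\mathcal S'|\le t\log|\mathcal S|+\log(2t^2)+c\log(t|\mathcal M|).$$

*Proof.* **Fillers.** Fix a reference secret $o\in\mathcal M$, and abbreviate $\nu_m=\nu_m^F$. Balance gives $|\nu_m-\nu_o|\le\varepsilon\nu_o$ pointwise. Define

$$\widetilde\nu_m=\nu_o-2t(\nu_m-\nu_o).$$

Then $\widetilde\nu_o=\nu_o$, and

$$(1-2t\varepsilon)\,\nu_o\le\widetilde\nu_m\le(1+2t\varepsilon)\,\nu_o.\tag{12}$$

Thus $\widetilde\nu_m$ has nonnegative integer entries, and they sum to $|\mathcal S|$. Since $\varphi$ hides every proper subset of $F$, the functions $\widetilde\nu_m$ and $\nu_o$ have the same marginal on every such subset.

For each $m$, choose a map $\psi_m:\mathcal S\to\prod_n\mathcal X_n$ whose $F$-part has counts $\widetilde\nu_m$. Set its components outside $F$ to fixed symbols that do not depend on $m$.

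**A telescoping identity.** Fix a secret $(m_1,\dots,m_t)$ and values $y_1,\dots,y_t\in\prod_{n\in F}\mathcal X_n$. Write $a_i=\nu_{m_i}(y_i)$ and $b_i=\nu_o(y_i)$. For each $k\in[t]$,

$$b_k\prod_{i\ne k}a_i-\prod_ib_i=\sum_{j\ne k}(a_j-b_j)\;b_k\prod_{\substack{i<j\\ i\ne k}}a_i\prod_{\substack{i>j\\ i\ne k}}b_i .$$

Summing over $k$ gives

$$\sum_kb_k\prod_{i\ne k}a_i-\sum_j(a_j-b_j)Z_j=t\prod_ib_i,\tag{13}$$

where

$$Z_j=\sum_{k\ne j}b_k\prod_{\substack{i<j\\ i\ne k}}a_i\prod_{\substack{i>j\\ i\ne k}}b_i .$$

The number $Z_j$ is a nonnegative integer that does not depend on $y_j$. Since $b_i\le(1+\varepsilon)a_i$,

$$Z_j\le t(1+\varepsilon)^t\prod_{i\ne j}a_i\le2t\prod_{i\ne j}a_i.\tag{14}$$

**The construction.** The new seed is

$$(j,e,s_1,\dots,s_t)\in[t]\times[2t]\times\mathcal S^t.$$

Fix the secret, the index $j$, and the values $(y_i)_{i\ne j}$. Exactly $2t\prod_{i\ne j}a_i$ tuples $(e,(s_i)_{i\ne j})$ satisfy $\varphi_F(m_i,s_i)=y_i$ for all $i\ne j$. Mark $Z_j$ of them, which is possible by (14).

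The output has $t$ blocks. For $i\ne j$, block $i$ is $\varphi(m_i,s_i)$. Block $j$ is $\psi_{m_j}(s_j)$ if the tuple is marked, and $\psi_o(s_j)$ otherwise. Server $n$ receives the $n$th component of every block.

**The set $F$.** The number of seeds for which $F$ sees $(y_1,\dots,y_t)$ is

$$\sum_j\Big[\Big(2t\prod_{i\ne j}a_i-Z_j\Big)b_j+Z_j\big(b_j-2t(a_j-b_j)\big)\Big]=2t^2\prod_ib_i,$$

by (13). This does not depend on the secret, which proves item 1.

**The other sets.** Let $G$ be forbidden, and let $\mu^G_m$ denote the counts of the $G$-part of $\psi_m$. Fix $j$, $e$ and $(s_i)_{i\ne j}$. These determine the mark, so summing over $s_j$ contributes either $\mu^G_{m_j}$ or $\mu^G_o$. Compare the true count of a view $(v_1,\dots,v_t)$ of $G$ with

$$2t\sum_j\mu^G_o(v_j)\prod_{i\ne j}\nu^G_{m_i}(v_i).\tag{15}$$

If $G\not\supseteq F$, then $G\cap F$ is a proper subset of $F$, so $\mu^G_m=\mu^G_o$ for all $m$. The true count then equals (15). If $\varphi$ also hides $G$, this count does not depend on the secret. This proves item 2.

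For any forbidden $G$, (12) shows that the true count lies between $1-2t\varepsilon$ and $1+2t\varepsilon$ times (15). Changing the secret changes (15) by a factor of at most $(1+\varepsilon)^t$. With $x=t\varepsilon\le1/8$, the counts for two secrets therefore differ by a factor of at most

$$\exp(x)\,\frac{1+2x}{1-2x}\le1+8x.$$

The last inequality holds at $x=0$ and $x=1/8$, and its left side is convex on this interval. This proves item 3.

**Decoding.** Given the tag $(j,m_j)$, each response set recovers the other $t-1$ secrets from their unaltered blocks. Apply Lemma 1 with $\tau=t|\mathcal M|$. The result is a sharing that retains items 1–3 and satisfies item 4. ∎

### E. Completing the construction

List the nonempty forbidden sets as $F_1,\dots,F_J$ in order of nondecreasing size. Choose $t\ge2$ with $J(2c+1)/t\le\gamma/2$, and set $\varepsilon=(8t)^{-J}$. Lemma 2 gives an $\varepsilon$-balanced sharing that satisfies (9) with $\gamma/2$ in place of $\gamma$. Its secret set can be taken arbitrarily large, and in particular of size at least $2t^2$.

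Apply Lemma 3 to $F_1,\dots,F_J$ in turn. Before step $i$, the sharing hides $F_1,\dots,F_{i-1}$ and is $(8t)^{i-1-J}$-balanced. This parameter is at most $1/(8t)$. Every nonempty proper subset of $F_i$ occurs earlier in the list, so the lemma applies. No earlier set contains $F_i$, so all earlier sets remain hidden. After $J$ steps the sharing is perfect.

By item 4, a step with current secret set $\mathcal M$ increases each ratio on the left of (9) by at most

$$\frac{c\log(t|\mathcal M|)+\log(2t^2)}{t\log|\mathcal M|}\le\frac{2c+1}t.$$

The total increase is at most $\gamma/2$. This proves Theorem 3. ∎
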